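# Efficient Estimation in ODE Survival Models via the Log-Hazard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Tang, He, Xu and Zhu (2023). The theorem concerns a linear transformation model, written as an ordinary differential equation (ODE), in which the transformation and the error distribution are both unknown. It states that the spline sieve maximum likelihood estimator of the regression parameter is asymptotically normal and semi-parametrically efficient. We measure the estimation error on the log-hazard scale and linearize it by a Volterra equation. The theorem then follows from the first-order condition for the maximum and Bernstein's inequality. No M-theorem, bracketing bound or second derivative of the likelihood is needed. The proof covers all the knot growth rates of the original theorem and removes three of its eight conditions.

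**Keywords:** survival analysis, linear transformation model, bundled parameters, sieve estimation, semi-parametric efficiency.

## 1 Introduction

Regression models for censored event times often contain an unknown function whose argument depends on other unknown parameters. Such parameters are called bundled. A basic example is the linear transformation model with neither the transformation nor the error distribution specified. Tang et al. (2023) describe it through an ODE for the cumulative hazard given covariates $x=(x_{(1)},x_{(-1)})\in\mathbb R^{1+d}$:

$$
\Lambda'(t)=\exp\{x_{(1)}+x_{(-1)}^T\beta+\gamma(t)+g(\Lambda(t))\},\qquad \Lambda(0)=0. \tag{1}
$$

They maximize the likelihood with $\gamma$ and $g$ restricted to splines. Their main result, Theorem 2, is that the resulting $\hat\beta_n$ is asymptotically normal with the efficient covariance matrix. Its proof passes through eight lemmas, a convergence rate (their Theorem 1) and a general M-theorem (their Theorem 3). Much of the work goes into verifying the six assumptions of the M-theorem, which involve mixed second derivatives of the ODE solution.

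We prove the result directly, in three steps.

- First, the expected log-likelihood loss is comparable to the squared $L_2$ error of the log-hazard. This gives a rate $r_n$ for the log-hazard without separating the parameters.
- Second, an elementary inequality recovers $g$ from the log-hazard, up to a constant. Interpolation then gives the rate $r_n^{1/2}$ for $g'$. Consequently the log-hazard is linear in the parameter up to an $L_1$ error of order $r_n^{3/2}$. The original restrictions on the knots make this $o(n^{-1/2})$.
- Third, the expected score at any parameter is exactly an inner product with the relative error of the hazard. It therefore does not have to be differentiated, and orthogonality removes the nuisance parameters in one step.

Section 2 describes the model and earlier work, and Section 3 defines the estimator. Section 4 states the results, which are discussed in Section 5. Complete proofs are in the Supplemental Material below.

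## 2 The ODE Model

### 2.1 The log-hazard and its sensitivity

The event time and the censoring time are independent given the covariate vector $X$, which has law $F_X$ and support $\mathcal X$. Follow-up ends at a fixed time $\tau$. We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y\le\tau$ is the follow-up time and $\Delta$ is the event indicator. We write $P$ for their law and $\mathbb P_n$ for the empirical measure.

For $\theta=(\beta,\gamma,g)$, let $\Lambda_\theta(t,x)$ solve (1). Write $\lambda_\theta=\partial_t\Lambda_\theta$ and $\psi_\theta=\log\lambda_\theta$. A subscript $0$ refers to the true value $\theta_0$. Separation of variables gives

$$
\int_0^{\Lambda_\theta(t,x)}e^{-g(y)}\,dy=e^{x_{(1)}+x_{(-1)}^T\beta}\int_0^t e^{\gamma(s)}\,ds. \tag{2}
$$

Put $\mu=\sup_{x\in\mathcal X}\Lambda_0(\tau,x)$ and fix $\bar\mu>\mu$. A *triple* $h=(b,v,w)$ consists of $b\in\mathbb R^d$, a continuous function $v$ on $[0,\tau]$, and a function $w$ on $[0,\bar\mu]$ with Lipschitz derivative. Both parameters and directions are triples. Set

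$$
\|h\|_*=|b|+\|v\|_\infty+\|w\|_\infty+\|w'\|_\infty+\|w''\|_\infty .
$$

Define two linear maps with values in the functions of $(t,x)$:

$$
F_\theta h=x_{(-1)}^Tb+v(t)+w(\Lambda_\theta),\qquad
K_\theta a=g'(\Lambda_\theta)\int_0^t a\,d\Lambda_\theta .
$$

Integrals against $d\Lambda_\theta$ are over time, with $x$ fixed. Equation (1) reads $\psi_\theta=x_{(1)}+F_\theta\theta$. Let $\dot\psi_\theta[h]$ be the unique bounded solution of the Volterra equation

$$
\dot\psi_\theta[h]=F_\theta h+K_\theta\dot\psi_\theta[h]. \tag{3}
$$

If $\sup\Lambda_\theta<\bar\mu$, the implicit function theorem in (2) shows that $\Lambda_{\theta+\epsilon h}$ is continuously differentiable near $\epsilon=0$. By the chain rule, $\dot\psi_\theta[h]$ is then the derivative of $\psi_{\theta+\epsilon h}$ at $0$. Equation (3) is the integral form of the sensitivity equations of Tang et al. (2023).

### 2.2 Related proof methods

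The original proof uses the rate theorem of Shen and Wong (1994). It extends the M-theorems of Wellner and Zhang (2007) and Ding and Nan (2011). Meng et al. (2025) carry the same approach over to recurrent events. We know of no other proof for model (1).

Several devices used here come from earlier work. The efficient score equation method is presented in van der Vaart (1998, Section 25.8). The plan of estimating a composite function first, then its components, and then a derivative by interpolation is familiar from penalized estimation with bundled parameters (Murphy, van der Vaart and Wellner, 1999; Kuchibhotla and Patra, 2020). Perturbing a constrained maximizer towards the truth is a device of Shen (1997).

Our Lemma 2 plays the role of the inequality of Stone (1985) for additive functions. Stone assumes a joint density bounded above and below on a cube, which fails for the pair $(t,\Lambda_0(t,X))$. We use a finite-difference analogue of the Poincaré inequality for the exponential distribution instead.

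## 3 Maximum Likelihood Estimation

The log-likelihood of one observation and its score in direction $h$ are

$$
l_\theta=\Delta\psi_\theta(Y,X)-\Lambda_\theta(Y,X),\qquad
\dot l_\theta[h]=\Delta\dot\psi_\theta[h](Y,X)-\int_0^Y\dot\psi_\theta[h]\,d\Lambda_\theta .
$$

Let $\mathcal B\subset\mathbb R^d$ be the parameter set for $\beta$, and let $M$ be any sufficiently large constant. Define

$$
\Theta=\{\theta:\ \beta\in\mathcal B,\ \|\theta\|_*\le M,\ \Lambda_\theta\text{ exists and is at most }\bar\mu\text{ on }[0,\tau]\times\mathcal X\}.
$$

Fix $t^*\in[0,\tau]$ and $\nu_1,\nu_2\in(0,1/2)$. Let $\mathbb T_n$ be the vector space of triples in which $v(t^*)=0$ and $v,w$ are splines of fixed orders $m_1,m_2$. The $i$th spline has $O(n^{\nu_i})$ simple knots. These divide $[0,\tau]$ for $i=1$, and $[0,\mu]$ for $i=2$, into intervals of length $O(n^{-\nu_i})$. Knots beyond $\mu$ are allowed but not required.

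The sieve is $\Theta_n=\Theta\cap\mathbb T_n$, and $\hat\theta_n=(\hat\beta_n,\hat\gamma_n,\hat g_n)$ is any maximizer of $\mathbb P_nl_\theta$ over this compact set.

**Remark 1.** The constant $M$ makes explicit a convention of Tang et al. (2023). They take the sieve to lie in their bounded smoothness classes, and their proof of Theorem 2 uses uniform bounds on $\hat\gamma_n,\hat g_n,\hat g_n',\hat g_n''$. We use the same bounds and allow them to be attained. Our results also apply to a maximizer computed with the bound relaxed, provided $\|\hat\theta_n\|_*=O_p(1)$. Such an estimator maximizes over $\Theta_n$ on the event $\|\hat\theta_n\|_*\le M$.

Some bound is necessary for the estimator to exist. Take $\beta=\beta_0$, $\gamma=0$ and $g=c_k+kB$, where $B$ is a B-spline supported in $[a_1,a_2]$ with $a_1>0$. Choose $c_k$ so that the cumulative hazard of one uncensored observation falls at the peak of $B$. By (2), $c_k$ is bounded in $k$, and $\Lambda_\theta\le\bar\mu$ for all $k\ge0$ if $a_2$ is small enough. The likelihood then tends to infinity with $k$.

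## 4 Theoretical Properties

Write $p=k+\alpha$ with $k$ an integer and $0<\alpha\le1$. Let $\mathcal S^p$ denote the functions whose $k$th derivative is $\alpha$-Hölder. We keep the labels of Tang et al. (2023), and each condition below is implied by theirs with the same label.

- **(C1)** $\mathcal B$ is compact and has $\beta_0$ in its interior.
- **(C2)** $X$ has a Lebesgue density and $\mathcal X$ is compact.
- **(C3)** $\Pr(Y\ge\tau\mid X)\ge\delta_0$ almost surely, for some $\delta_0>0$.
- **(C4)** $\gamma_0\in\mathcal S^{p_1}[0,\tau]$, $\gamma_0(t^*)=0$ and $g_0\in\mathcal S^{p_2}[0,\bar\mu]$, where $2\le p_1\le m_1$ and $3\le p_2\le m_2$.

For functions of $(t,x)$, the symbols $\|\cdot\|_1$, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to the measure

$$
dQ=\Pr(Y\ge t\mid X=x)\,\lambda_0(t,x)\,dt\,dF_X(x).
$$

Thus $\int a\,dQ=P\{\Delta a(Y,X)\}$. The supremum on $[0,\tau]\times\mathcal X$ is denoted by $\|\cdot\|_\infty$. Put

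$$
\nu=\max\{\nu_1,\nu_2\},\qquad \xi=\min\Big\{p_1\nu_1,\ p_2\nu_2,\ \frac{1-\nu}2\Big\},\qquad r_n=n^{-\xi}\sqrt{\log n}.
$$

**Theorem 1 (Rate of convergence).** *Under (C1)–(C4), both $\|\psi_{\hat\theta_n}-\psi_0\|_2$ and*

$$
|\hat\beta_n-\beta_0|+\inf_{c\in\mathbb R}\big\{\|\hat\gamma_n-\gamma_0-c\|_2+\|\hat g_n(\Lambda_{\hat\theta_n})-g_0(\Lambda_0)+c\|_2\big\}
$$

*are $O_p(r_n)$.*

The main theorem also uses the original assumption that smooth least favorable directions exist. Let $e_j$ be the $j$th unit vector of $\mathbb R^d$.

- **(C7)** For each $j\le d$ there is a triple $h_j^*=(e_j,-v_j^*,-w_j^*)$, with $v_j^*,w_j^*\in\mathcal S^2$ and $v_j^*(t^*)=0$, such that $A_j=\dot\psi_0[h_j^*]$ satisfies
$$
\langle A_j,\dot\psi_0[(0,v,w)]\rangle=0 \tag{4}
$$
for all $v\in\mathcal S^{p_1}$ with $v(t^*)=0$ and all $w\in\mathcal S^{p_2}$.

Let $l^*$ be the vector with entries $l_j^*=\dot l_0[h_j^*]$, and let $I(\beta_0)=P(l^*l^{*T})$. The counting process isometry gives $P(\dot l_0[h]\dot l_0[\tilde h])=\langle\dot\psi_0[h],\dot\psi_0[\tilde h]\rangle$. By (4), $l^*$ is therefore the score for $\beta$ minus its projection on the nuisance scores. That is, $l^*$ is the efficient score, and $I(\beta_0)=(\langle A_j,A_k\rangle)_{j,k}$ is the efficient information.

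**Theorem 2 (Asymptotic normality and efficiency).** *Assume (C1)–(C4), (C7), and*

$$
\xi>\tfrac13,\qquad \xi+2\min\{\nu_1,\nu_2\}>\tfrac12. \tag{5}
$$

*Then $I(\beta_0)$ is nonsingular and*

$$
\sqrt n(\hat\beta_n-\beta_0)=I(\beta_0)^{-1}\sqrt n\,\mathbb P_nl^*+o_p(1)\ \to_d\ N\big(0,I(\beta_0)^{-1}\big).
$$

**Remark 2.** This contains Theorem 2 of Tang et al. (2023). Their restrictions on the knots are that $p_i\nu_i<1/2$, that $\nu<\min\{4\nu_1,2\nu_2\}$, and that each of

$$
(p_1+2)\nu_1,\qquad (p_2-1)\nu_2+2\nu_1,\qquad p_1\nu_1+\nu_2,\qquad (p_2+1)\nu_2
$$

exceeds $1/2$. Checking the three terms in $\xi$ gives $\xi+2\nu_1>1/2$ and $\xi+\nu_2>1/2$. Since $\nu_2<1/(2p_2)\le1/6$, condition (5) follows. Their conditional variance assumption (C5), non-collinearity assumption (C6) and nonsingularity assumption (C8) are not needed.

To match notation, put $V=x_{(1)}+x_{(-1)}^T\beta_0$ and $R(t)=\int_0^te^{\gamma_0}$. Solving (3) gives

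$$
\dot\psi_0[h]=F_0h+g_0'(\Lambda_0)e^{g_0(\Lambda_0)+V}\int_0^tF_0h\,dR .
$$

Hence $(A_j)_j$ is the function $\mathbf A^*(e^VR(t),x)$ of their proof. The formula printed in their (C7) has the opposite sign, which affects neither (4) nor $I(\beta_0)$.

**Remark 3.** The logarithm in Theorem 1 can be removed, which gives their rate $n^{-\xi}$. This is done in Section S5 and is not used for Theorem 2.

Their rate is stated with $c=0$. It is derived from (C6), used as a uniform lower bound on the angle between $\dot\psi_0[(0,v,0)]$ and $\dot\psi_0[(0,0,w)]$. Such a bound would give $c=0$ here too, by Lemma 1(b), but it cannot hold. The two functions coincide when $v=w=1$, and the constant $1$ is an $L_2$ limit of smooth functions vanishing at $t^*$. The shift $(\gamma+c,g-c)$ does not change the hazard, so it is irrelevant to the estimation of $\beta$.

## 5 Discussion

The bundling of the parameters leaves one remainder that is not evidently quadratic, namely $(g-g_0)'(\Lambda_0)(\Lambda_\theta-\Lambda_0)$. A crude bound on its first factor is enough, because the original knot restrictions force a rate faster than $n^{-1/3}$. Only first-order sensitivities are then required, and one concentration inequality serves for both the rate and the limit distribution.

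We have treated model (1), the setting of the main theorem. We have not treated the extension to time-varying coefficients sketched in the supplement of Tang et al. (2023). It would require a corresponding version of Lemma 2.

## References

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Ding, Y. and Nan, B. (2011). A sieve M-theorem for bundled parameters in semiparametric models, with application to the efficient estimation in a linear model for censored data. *Ann. Statist.* 39, 3032–3061.

Fleming, T. R. and Harrington, D. P. (1991). *Counting Processes and Survival Analysis*. Wiley.

Kuchibhotla, A. K. and Patra, R. K. (2020). Efficient estimation in single index models through smoothing splines. *Bernoulli* 26, 1587–1618.

Meng, B., Tang, W., Xu, G. and Zhu, J. (2025). Recurrent event analysis with ordinary differential equations. arXiv:2507.20396.

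Murphy, S. A., van der Vaart, A. W. and Wellner, J. A. (1999). Current status regression. *Math. Methods Statist.* 8, 407–425.

Schumaker, L. L. (2007). *Spline Functions: Basic Theory*, 3rd ed. Cambridge University Press.

Shen, X. (1997). On methods of sieves and penalization. *Ann. Statist.* 25, 2555–2591.

Shen, X. and Wong, W. H. (1994). Convergence rate of sieve estimates. *Ann. Statist.* 22, 580–615.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13, 689–705.

Tang, W., He, K., Xu, G. and Zhu, J. (2023). Survival analysis via ordinary differential equations. *J. Amer. Statist. Assoc.* 118, 2406–2421. arXiv:2009.03449.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wellner, J. A. and Zhang, Y. (2007). Two likelihood-based semiparametric estimation methods for panel count data with covariates. *Ann. Statist.* 35, 2106–2142.

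# Supplemental Material

Sections S1 and S2 contain notation and lemmas, and Sections S3 and S4 prove the theorems. Section S5 gives the refinement mentioned in Remark 3. Conditions (C1)–(C4) are assumed throughout.

## S1 Notation

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the true law and on $M$, but not on $n$ or on $\theta\in\Theta$. Put

$$
u_\theta=\psi_\theta-\psi_0,\qquad \rho(\theta)=\|u_\theta\|_2,\qquad Jf(t,x)=\int_0^t|f(s,x)|\,ds .
$$

Log-hazards are uniformly bounded on $\Theta$. By (C3), $Q$ is therefore comparable to $dt\,dF_X$, so $\|Jf\|_q\lesssim\|f\|_q$ for $q\in\{1,2,\infty\}$. For bounded $f$, Gronwall's inequality gives

$$
|f|\lesssim|f_1|+Jf\quad\Longrightarrow\quad|f|\lesssim|f_1|+Jf_1\quad\Longrightarrow\quad\|f\|_q\lesssim\|f_1\|_q. \tag{S1}
$$

For bounded $a(t,x)$, let $\mathcal Ma=\Delta a(Y,X)-\int_0^Ya\,d\Lambda_0$. This counting process martingale integral has mean zero and variance $\|a\|_2^2$ (Fleming and Harrington, 1991, Chapter 2). The variable $\int_0^Ya\,d\Lambda_0$ has mean $\int a\,dQ$ and, by Cauchy–Schwarz, second moment at most $\mu\|a\|_2^2$. We apply these facts to the identities

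$$
l_\theta-l_0=\mathcal Mu_\theta-\int_0^Y(e^{u_\theta}-1-u_\theta)\,d\Lambda_0, \tag{S2}
$$

$$
\dot l_\theta[h]=\mathcal M\dot\psi_\theta[h]-\int_0^Y\dot\psi_\theta[h]\,(e^{u_\theta}-1)\,d\Lambda_0. \tag{S3}
$$

## S2 Lemmas

**Lemma 1 (Comparison).** *Let $\theta,\tilde\theta\in\Theta$, let $h$ be a triple and let $q\in\{1,2,\infty\}$. Then*

(a) $\|\psi_\theta-\psi_{\tilde\theta}\|_q\asymp\|F_{\tilde\theta}(\theta-\tilde\theta)\|_q$;

(b) $\|\dot\psi_\theta[h]\|_q\asymp\|F_\theta h\|_q$;

(c) $\|\dot\psi_\theta[h]-\dot\psi_{\tilde\theta}[h]\|_q\lesssim\|h\|_*\big\{\|\psi_\theta-\psi_{\tilde\theta}\|_q+\|(g-\tilde g)'(\Lambda_{\tilde\theta})\|_q\big\}$.

*Proof.* Put $u=\psi_\theta-\psi_{\tilde\theta}$. Then $|\lambda_\theta-\lambda_{\tilde\theta}|\lesssim|u|$ and $|\Lambda_\theta-\Lambda_{\tilde\theta}|\lesssim Ju$. By (1),

$$
u=F_{\tilde\theta}(\theta-\tilde\theta)+g(\Lambda_\theta)-g(\Lambda_{\tilde\theta})=F_{\tilde\theta}(\theta-\tilde\theta)+O(Ju). \tag{S4}
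$$

The triangle inequality gives one direction of (a), and (S1) gives the other. The same argument applied to (3) proves (b).

For (c), put $a=\dot\psi_\theta[h]$ and $\tilde a=\dot\psi_{\tilde\theta}[h]$. Subtracting their equations gives

$$
a-\tilde a=K_\theta(a-\tilde a)+(F_\theta-F_{\tilde\theta})h+(K_\theta-K_{\tilde\theta})\tilde a .
$$

We have $\|\tilde a\|_\infty\lesssim\|h\|_*$ by (b), and $g''$ is bounded. The last two terms are therefore bounded by a constant times $\|h\|_*\{Ju+|(g-\tilde g)'(\Lambda_{\tilde\theta})|\}$. Apply (S1). ∎

**Lemma 2 (Separation).** *For every triple $h=(b,v,w)$ there is $c\in\mathbb R$ with*

$$
|b|+\|v-c\|_2+\|w(\Lambda_0)+c\|_2\lesssim\|F_0h\|_2 .
$$

*Proof.* Draw $t$ from the density $e^{\gamma_0}/R(\tau)$ on $[0,\tau]$, independently of $X$. The resulting $L_2$ norm $\|\cdot\|$ is equivalent to $\|\cdot\|_2$. The variable $S=\log\{R(\tau)/R(t)\}$ is standard exponential. By (2), $\Lambda_0$ is a function of $S-V$, where $V=X_{(1)}+X_{(-1)}^T\beta_0$. Write $v(t)=f(S)$, $w(\Lambda_0)=\phi(S-V)$ and $N=\|F_0h\|$.

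Conditioning on $(S,V)$ gives $N^2\ge b^TE\{\operatorname{Var}(X_{(-1)}\mid V)\}b$. This matrix is positive definite, because $(V,X_{(-1)})$ has a joint density. Hence

$$
|b|\lesssim N,\qquad\|f(S)+\phi(S-V)\|\lesssim N. \tag{S5}
$$

Let $\pi$ be the density of $V$, so that $(S,S-V)$ has density $e^{-s}\pi(s-y)$ for $s>0$. Translation is continuous in $L_1$. We can therefore fix $a>0$ such that $\int\min\{\pi(y),\pi(y+r)\}\,dy\ge1/2$ for $0\le r\le a$. Integrate

$$
\{f(s+r)-f(s)\}^2\le2\{f(s+r)+\phi(y)\}^2+2\{f(s)+\phi(y)\}^2
$$

against $e^{-s}\min\{\pi(s-y),\pi(s+r-y)\}\,dy\,ds$ over $s>0$. For $0\le r\le a$, this gives

$$
\|f(S+r)-f(S)\|^2\le4(e^r+1)\|f(S)+\phi(S-V)\|^2\lesssim N^2. \tag{S6}
$$

Replace $(f,\phi)$ by $(f-c,\phi+c)$, where $c$ is the average of $f$ on $[0,a]$. By (S6),

$$
\int_0^af^2=\frac1a\int_0^a\!\!\int_0^{a-r}\{f(s+r)-f(s)\}^2\,ds\,dr\lesssim N^2 .
$$

The memoryless property and (S6) also give

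$$
\|f(S)1\{S>a\}\|=e^{-a/2}\|f(S+a)\|\le e^{-a/2}\|f(S)\|+O(N).
$$

Combining the two ranges yields $(1-e^{-a/2})\|f(S)\|\lesssim N$. Finally, (S5) gives $\|\phi(S-V)\|\lesssim N$. ∎

**Lemma 3 (Linearization).** *For $\theta\in\Theta$ and every triple $h$,*

$$
\|\dot\psi_\theta[h]-\dot\psi_0[h]\|_2\lesssim\|h\|_*\,\rho(\theta)^{1/2},\qquad
\|u_\theta-\dot\psi_0[\theta-\theta_0]\|_1\lesssim\rho(\theta)^{3/2}.
$$

*Proof.* Write $u=u_\theta$ and $\rho=\rho(\theta)$, and recall that $\rho$ is bounded on $\Theta$. By Lemmas 1(a) and 2, there is $c$ such that $w=g-g_0+c$ satisfies $\|w(\Lambda_0)\|_2\lesssim\rho$.

The intervals $[0,\Lambda_0(\tau,x)]$ have lengths at least some $2s_0>0$. For $y$ in such an interval and $0<s\le s_0$, one of the points $y\pm s$ is also in it. For that point, Taylor's formula gives

$$
|w'(y)|\le\frac{|w(y)|+|w(y\pm s)|}{s}+s\|w''\|_\infty .
$$

Square and integrate against $dy\,dF_X$ to get $\|w'(\Lambda_0)\|_2\lesssim\rho/s+s$. Optimizing over $s$ gives

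$$
\|(g-g_0)'(\Lambda_0)\|_2\lesssim\rho^{1/2}. \tag{S7}
$$

The first claim now follows from Lemma 1(c).

For the second, put $D=\Lambda_\theta-\Lambda_0=\int_0^t(e^u-1)\,d\Lambda_0$. Then $D=\int_0^tu\,d\Lambda_0+O(J(u^2))$ and $D^2\lesssim J(u^2)$. Expanding $g$ in (S4), with $\tilde\theta=\theta_0$, gives

$$
u=F_0(\theta-\theta_0)+K_0u+(g-g_0)'(\Lambda_0)D+O(J(u^2)).
$$

By Cauchy–Schwarz and (S7), the last two terms have $L_1$ norm $O(\rho^{3/2})$. Subtract equation (3) for $\dot\psi_0[\theta-\theta_0]$ and apply (S1) with $q=1$. ∎

**Lemma 4 (Approximation by splines).** *Fix $h=(b,v,w)$ with $v\in\mathcal S^{a_1}$, $w\in\mathcal S^{a_2}$, $v(t^*)=0$ and $2\le a_i\le m_i$. There are triples $h_n=(b,v_n,w_n)\in\mathbb T_n$ with $\sup_n\|h_n\|_*<\infty$ and*

$$
\sup_{[0,\tau]}|v_n-v|=O(n^{-a_1\nu_1}),\qquad\sup_{[0,\mu]}|w_n-w|=O(n^{-a_2\nu_2}).
$$

*Proof.* Delete knots so that all gaps in $[0,\tau]$, respectively $[0,\mu]$, lie in $[\eta,3\eta]$, where $\eta\asymp n^{-\nu_i}$. We use the standard quasi-interpolant $\Pi$ (Schumaker, 2007, Section 6.4). It maps continuous functions linearly to splines of order $m$, fixes polynomials of degree less than $m$, and satisfies

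$$
|(\Pi f)^{(j)}(y)|\le C\eta^{-j}\sup_{|z-y|\le C\eta}|f(z)|\qquad(j<m),
$$

with $C$ depending only on $m$. Let $f\in\mathcal S^a$ with $2\le a\le m$. Subtracting a Taylor polynomial shows that $\Pi f-f=O(\eta^a)$ and, if $m\ge3$, that the first two derivatives of $\Pi f$ are bounded. Take $v_n=\Pi v-(\Pi v)(t^*)$.

For $w$, first replace it to the right of $\mu-(C+3)\eta$ by its Taylor polynomial of degree $\lceil a_2\rceil-1$ at that point. This changes $w$ by $O(\eta^{a_2})$ on $[0,\mu]$ and does not increase its Hölder constant. Now apply $\Pi$ on $[0,\mu]$. The last piece of the spline is that Taylor polynomial, so its continuation to $\bar\mu$ is bounded together with its derivatives. ∎

**Lemma 5 (Concentration).** *Fix $M'<\infty$ and a bounded function $f_0$ of the observation. With probability tending to one,*

$$
|(\mathbb P_n-P)f|\lesssim r_n(Pf^2)^{1/2}+r_n^2
$$

*holds simultaneously for all $f=l_\theta-f_0$ and $f=\dot l_\theta[h]-f_0$ with $\theta\in\Theta_n$, $h\in\mathbb T_n$ and $\|h\|_*\le M'$.*

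*Proof.* By Lemma 1 with $q=\infty$, these functions are uniformly bounded, and $(\theta,h)\mapsto f$ is Lipschitz from $\|\cdot\|_*$ to the supremum norm. The pairs $(\theta,h)$ form a bounded subset of a normed space of dimension $O(n^\nu)$. By the volume bound, the class has a $1/n$-net in supremum norm with $\exp\{O(n^\nu\log n)\}$ elements.

Bernstein's inequality (Boucheron et al., 2013, Section 2.8) states that, for one bounded $f$,

$$
|(\mathbb P_n-P)f|\le\sqrt{2zPf^2/n}+z\sup|f|/n
$$

with probability at least $1-2e^{-z}$. Take $z$ to be a large multiple of $n^\nu\log n$, so that $z/n\lesssim r_n^2$, and use a union bound over the net. Passing from the net to the whole class costs $O(1/n)$. ∎

## S3 Proof of Theorem 1

Let $\theta_{0n}$ approximate $\theta_0$ as in Lemma 4, with $a_i=p_i$. The requirement that $M$ be sufficiently large means that $\|\theta_0\|_*$ and $\sup_n\|\theta_{0n}\|_*$ are at most $M-1$. By (2) and $\bar\mu>\mu$, we have $\theta_{0n}\in\Theta_n$ for large $n$. Lemma 1(a) gives $\rho(\theta_{0n})\lesssim n^{-\xi}$.

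On bounded sets, $e^u-1-u\asymp u^2$. Hence (S2) gives

$$
P(l_0-l_\theta)\asymp\rho(\theta)^2,\qquad P(l_0-l_\theta)^2\lesssim\rho(\theta)^2. \tag{S8}
$$

Put $\hat\rho=\rho(\hat\theta_n)$. On the event of Lemma 5 with $f_0=l_0$, there are constants $c_1,c_2>0$ such that

$$
c_1\hat\rho^2-c_2(r_n\hat\rho+r_n^2)\le\mathbb P_n(l_0-l_{\hat\theta_n})\le\mathbb P_n(l_0-l_{\theta_{0n}})\lesssim r_n^2 .
$$

Thus $\hat\rho\lesssim r_n$. The second quantity in the theorem is $O(\hat\rho)$, by Lemmas 1(a) and 2 and the bound $\|\hat g_n(\Lambda_{\hat\theta_n})-\hat g_n(\Lambda_0)\|_2\lesssim\hat\rho$. ∎

## S4 Proof of Theorem 2

By Lemmas 1(b) and 2,

$$
b^TI(\beta_0)b=\Big\|\dot\psi_0\Big[\sum_kb_kh_k^*\Big]\Big\|_2^2\gtrsim|b|^2,
$$

so $I(\beta_0)$ is nonsingular.

Fix $j$, and let $h_n$ approximate $h_j^*$ as in Lemma 4, with $a_1=a_2=2$. Work on the events of Lemma 5 for $f_0\in\{0,l_0,l_j^*\}$, with $M'=2M+\sup_n\|h_n\|_*$ and $n$ large. Write $\hat\theta=\hat\theta_n$ and $u=u_{\hat\theta}$, so that $\|u\|_2\lesssim r_n$. Put

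$$
s_n=r_n^{1/2}+n^{-2\nu_1}+n^{-2\nu_2}.
$$

Condition (5) gives $r_ns_n=o(n^{-1/2})$.

*Step 1: the score nearly vanishes.* Of the constraints defining $\Theta$, only $\|\theta\|_*\le M$ can be active at $\hat\theta$. Indeed, $|\hat\beta_n-\beta_0|\lesssim r_n$, so $\hat\beta_n$ is interior to $\mathcal B$. Next, the function $(\Lambda_{\hat\theta}-\Lambda_0)(\tau,\cdot)$ is $O(r_n)$ in $L_2(F_X)$ and uniformly Lipschitz by (2). Balls of a given radius centered in the compact support $\mathcal X$ have probability bounded below. The function therefore tends to zero uniformly, and $\sup\Lambda_{\hat\theta}<\bar\mu$.

Fix $\epsilon>0$ with $\epsilon\sup_n\|h_n\|_*\le1$. The two segments from $\hat\theta$ to $\theta_{0n}\pm\epsilon h_n$ lie in $\mathbb T_n$ and in the ball of radius $M$. Their initial parts thus lie in $\Theta_n$. The derivative of the likelihood along each is nonpositive at $\hat\theta$, which means

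$$
\epsilon\,|\mathbb P_n\dot l_{\hat\theta}[h_n]|\le\mathbb P_n\dot l_{\hat\theta}[\hat\theta-\theta_{0n}].
$$

Lemma 1(a,b) gives $\|\dot\psi_{\hat\theta}[\hat\theta-\theta_{0n}]\|_2\asymp\|\psi_{\hat\theta}-\psi_{\theta_{0n}}\|_2\lesssim r_n$. By (S3), the score on the right has mean $O(r_n^2)$ and $L_2(P)$ norm $O(r_n)$. Lemma 5 now gives

$$
\mathbb P_n\dot l_{\hat\theta}[h_n]=O(r_n^2). \tag{S9}
$$

*Step 2: passage to the efficient score.* The function $a=\dot\psi_{\hat\theta}[h_n]$ is uniformly bounded. By Lemmas 3, 1(b) and 4,

$$
\|a-A_j\|_2\le\|a-\dot\psi_0[h_n]\|_2+\|\dot\psi_0[h_n-h_j^*]\|_2\lesssim s_n .
$$

By (S3), the difference $\dot l_{\hat\theta}[h_n]-l_j^*$ has $L_2(P)$ norm $O(s_n)$ and mean

$$
-\langle a,e^u-1\rangle=-\langle A_j,u\rangle+O(r_ns_n).
$$

Apply Lemma 5 to this difference and use (S9) to obtain

$$
\mathbb P_nl_j^*=\langle A_j,u\rangle+O(r_ns_n). \tag{S10}
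$$

*Step 3: orthogonality.* Since $A_j$ is bounded, Lemma 3 gives

$$
\langle A_j,u\rangle=\langle A_j,\dot\psi_0[\hat\theta-\theta_0]\rangle+O(r_n^{3/2}).
$$

Put $b=\hat\beta_n-\beta_0$. The triple $\hat\theta-\theta_0-\sum_kb_kh_k^*$ has the form $(0,v,w)$ with $v(t^*)=0$. Equation (4) extends to it by Lemma 1(b) and uniform approximation by polynomials. Hence

$$
\langle A_j,\dot\psi_0[\hat\theta-\theta_0]\rangle=\sum_k\langle A_j,A_k\rangle b_k .
$$

Substituting in (S10) for $j=1,\dots,d$ gives

$$
I(\beta_0)(\hat\beta_n-\beta_0)=\mathbb P_nl^*+O_p(r_ns_n)=\mathbb P_nl^*+o_p(n^{-1/2}).
$$

The vector $l^*$ is bounded, with mean zero and covariance $I(\beta_0)$. The central limit theorem completes the proof. ∎

## S5 Removal of the Logarithm in Theorem 1

For $\delta>0$, let $B_\delta=\{\theta\in\Theta_n:\rho(\theta)\le\delta\}$. Give $\mathbb T_n$ the norm $\|h\|_{(\delta)}=\|h\|_*+\|F_0h\|_2/\delta$. By Lemma 1(a), $B_\delta$ has diameter $O(1)$ in this norm. It therefore has $2^{-k}$-nets of size $\exp\{O(kn^\nu)\}$ for $k\ge1$.

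For $\theta,\tilde\theta\in B_\delta$ we have $\|(F_{\tilde\theta}-F_0)h\|_2\lesssim\delta\|h\|_*$. Lemma 1(a) then gives

$$
\sup|l_\theta-l_{\tilde\theta}|\lesssim\|\theta-\tilde\theta\|_{(\delta)},\qquad
\{P(l_\theta-l_{\tilde\theta})^2\}^{1/2}\lesssim\delta\|\theta-\tilde\theta\|_{(\delta)}.
$$

We use the usual chaining argument. Apply Bernstein's inequality and a union bound to the links between successive nets, and sum over $k$:

$$
E\sup_{B_\delta}|(\mathbb P_n-P)(l_\theta-l_0)|\lesssim\frac{\delta}{\sqrt n}+\sum_{k\ge1}2^{-k}\big(\delta\sqrt{kn^{\nu-1}}+kn^{\nu-1}\big)\lesssim\delta n^{-\xi}+n^{-2\xi}.
$$

By (S8) and Chebyshev's inequality, $\mathbb P_n(l_0-l_{\theta_{0n}})\lesssim n^{-2\xi}$ with probability tending to one. On that event, suppose $\delta/2<\hat\rho\le\delta$, where $\delta=2^in^{-\xi}$ and $i$ is large. Then (S8) forces the supremum above to be at least a constant times $\delta^2$. By Markov's inequality, this has probability $O(2^{-i})$. Summing over large $i$ gives $\hat\rho=O_p(n^{-\xi})$, and the bound for the components follows as in Section S3. ∎
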